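# Super-Resolution at Full Aperture from Polynomially Many Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Kakade recover $k$ point sources in $\mathbb R^d$, separated by $\Delta$, from polynomially many noisy Fourier measurements. Each coordinate of their frequencies is about $1/\Delta$, but the Euclidean length is about $\sqrt d/\Delta$. A far smaller ball of frequencies may determine the sources, although the useful frequencies can be an exponentially small part of it. We ask whether polynomially many measurements can extract the information in the whole ball.

We show that they can, if the weights are positive and the measurements are adaptive.

- For every radius $R$, a deterministic algorithm takes $\mathrm{poly}(k,d,1/\epsilon,\log(3+R))$ measurements in the ball of radius $R$ and learns the Fourier transform to error $\epsilon$ at *every* point of that ball. It tolerates inverse polynomial adversarial noise and needs no separation.
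- Consequently, for every fixed $\gamma>0$, separated sources can be stably recovered from polynomially many frequencies of length $O(k^\gamma/\Delta)$, in any dimension. If the sources have diameter $O(\Delta)$, length $\log(k)/\Delta$ suffices.
- Suppose that $d$ is at most polynomial in $k$ and at least a large multiple of $\log k$. Then length $\Omega(\log(k)/\Delta)$ is always necessary. Without positivity, or without adaptivity, one needs length $\Omega(\sqrt{d\log k}/\Delta)$, which is the length Huang and Kakade use.

Our results concern the number and the location of the measurements. The running time of the algorithm is exponential.

## 1 Introduction

We work in the model of Huang and Kakade [1]. The signal and its measurement function are
$$
x=\sum_{j=1}^k w_j\delta_{\mu^{(j)}},\qquad f_x(s)=\sum_{j=1}^k w_je^{i\pi\langle\mu^{(j)},s\rangle},
$$
with $\mu^{(j)}\in[-1,1]^d$. We scale the weights so that $\sum_j|w_j|\le1$. A measurement at $s\in\mathbb R^d$ returns a number $\tilde f(s)$ with $|\tilde f(s)-f_x(s)|\le\epsilon_z$.

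The signal is *positive* if all $w_j\ge0$, as is the case for intensities and for mixing weights. It is *$\Delta$-separated* if its sources are at Euclidean distance at least $\Delta$ from each other.

**Definition 1.1 (Aperture).** An algorithm has *aperture* $R$ if every frequency it measures satisfies $\|s\|_2\le R$. It is *adaptive* if a frequency may depend on the earlier answers.

**Definition 1.2 (Stable recovery [1]).** An algorithm achieves *stable recovery* if, after relabelling, each estimate satisfies $\|\hat\mu^{(j)}-\mu^{(j)}\|_2\le\mathrm{poly}(k,d)\,\epsilon_z$.

The cutoff frequency in [1] is measured one coordinate at a time, and it is $1/\Delta$ up to logarithms. The frequencies are Gaussian vectors, so the aperture is of order $\sqrt{d\log k}/\Delta$. It is the aperture that matters under an isotropic blur. This is why the application to Gaussian mixtures in [1] requires separation $\sqrt d$.

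The factor $\sqrt d$ has two possible explanations. A smaller ball might not contain enough information. Or the information might be there, but at frequencies that a polynomial search cannot find. The second possibility leads to our question:

> Can polynomially many measurements in a ball do everything that all the measurements in that ball can do?

### 1.1 This work

**Theorem 1.3 (Informal statement of Theorems 3.1–3.3).** For positive signals and adaptive measurements the answer is yes, with the same ball and a polynomial loss in noise tolerance. If the weights are at least $1/\mathrm{poly}(k)$, this gives stable recovery at aperture $O(k^\gamma/\Delta)$ for every fixed $\gamma>0$. For signed weights, or for non-adaptive measurements, the answer is no.

The main step is an exchange of supremum and expectation. Suppose that a *random* positive signal has a nearly deterministic Fourier transform at each fixed frequency of a ball. We show that the transform is then nearly deterministic on the whole ball simultaneously (Lemma 3.4). So a collection of candidate signals either mostly agrees everywhere, or disagrees noticeably at a single frequency, which we can measure.

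| | setting | aperture $\times\,\Delta$ | measurements | polynomial time |
|---|---|---|---|---|
| [1] | complex weights | $\sqrt{d\log k}$ | polynomial | yes |
| [8] | complex weights | $d^{5/2}\log k$ | $\tilde O(kd)$ | yes |
| **Theorem 3.2** | positive, adaptive | $k^\gamma$ | polynomial | no |
| **Theorem 3.2** | the same, diameter $O(\Delta)$ | $\log k$ | polynomial | no |
| **Theorem 3.3** | signed, or non-adaptive | $\Omega(\sqrt{d\log k})$ | $\mathrm{poly}(k)$ | – |
| **Theorem 3.3** | positive, adaptive | $\Omega(\log k)$ | unlimited | – |

*Table 1. The lower bounds are for noise $1/\mathrm{poly}(k)$ and $d\ge C\log k$. They hold for signals of diameter $O(\Delta)$.*

### 1.2 Comparison to related work

**Measuring the whole band.** In one dimension, stable recovery at aperture $O(1/\Delta)$ is established in [2, 3]. Ingham-type inequalities for the ball require aperture of order $d/\Delta$ [4]. Multivariate Fourier matrices on cubes and balls are studied further in [5, 6]. We are not aware of an earlier dimension-free bound $k^\gamma/\Delta$ with polynomial noise amplification, even with unlimited measurements.

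**Sparse Fourier transforms.** The algorithm of Jin, Liu and Song [7] is nearly linear in $k$ and exponential in $d$. Kalavasis, Kothari, Li and Zampetakis [8] use nearly linearly many measurements in a Euclidean ball, whose radius is polynomial in $d$. Both allow complex weights, so Theorem 3.3 applies to them.

**Positive signals.** Positivity is known to help in low dimension; see, for example, [9]. Chen et al. [10] find the heavy regions of an arbitrary distribution on the $d$-dimensional torus from $\exp(\tilde O(\sqrt d))$ Fourier coefficients. For sparse positive signals, combining [1] with the spectral projection of Vempala and Wang [11] replaces $d$ by $\min(d,k)$; see Section 2.2. For $d\ge\log k$, the resulting aperture $\sqrt{\min(d,k)\log k}/\Delta$ is the best that we know how to obtain from earlier work with polynomially many measurements.

**Sources of the techniques.** We borrow the following ideas.

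1) The algorithm is a form of query by committee [12], followed by a minimum distance tournament [13].
2) Lemma 3.6 passes from one moment tensor to the next through a subspace $U\otimes\mathbb R^{d+1}$, as in Li and Liu [14] and Diakonikolas and Kane [15]. Covers derived from moment tensors of low rank appear in [16]. In our setting the measure is not sparse, and low rank has to be deduced from bandlimited tests.
3) Lemma 3.7 uses the random partitions of Calinescu, Karloff and Rabani [17] and the telescoping argument of Mendel and Naor [18].
4) Lemma 3.8 follows the partial identification scheme of Wigderson and Yehudayoff [19]. Its count of exceptional points is an argument familiar from list-decodable mean estimation [20].
5) The lower bound hides a moment-matching pair, as in Regev and Vijayaraghavan [21], in a random subspace, as in statistical query lower bounds [22].

### 1.3 Notation

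We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B(c,r)$ for a closed ball. We put $B_R=B(0,R)$ and $\|f\|_R=\sup_{s\in B_R}|f(s)|$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant, which may change from line to line.

Let $\mathcal X$ be the set of positive signals with at most $k$ sources. The letter $\nu$ always denotes a finitely supported positive measure of mass at most $1$.

Put $\chi_s(t)=e^{i\pi\langle t,s\rangle}$. Let $\mathcal F(R,A)$ be the set of functions $\int\chi_s\,d\sigma(s)$, where $\sigma$ is a complex measure on $B_R$ of total variation at most $A$. These functions are bounded by $A$, and the class is closed under translation and conjugation. Under multiplication the radii add and the bounds $A$ multiply. *Interpolants* for a finite set $Y$ are functions $p_y$, $y\in Y$, with $p_y(y)=1$ and $p_y=0$ on $Y\setminus\{y\}$.

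For even $L$, let $\phi_L(u)=(\sin u/u)^L$. This is the characteristic function of a probability measure on $[-L,L]$, so $\phi_L(\langle v,\cdot\rangle)\in\mathcal F(L|v|/\pi,1)$. Also $0\le\phi_L\le1$, and
$$
\phi_L(u)\ge e^{-Lu^2}\quad(|u|\le1),\qquad \phi_L(u)\le2^{-L}\quad(|u|\ge2).\tag{1}
$$

## 2 Warm-up

### 2.1 The matrix pencil needs one good set of frequencies

For $S=(s_1,\dots,s_k)$, let $V_S=[\chi_{s_a}(\mu^{(j)})]_{a,j}$ be the characteristic matrix of [1]. With $D_w=\mathrm{diag}(w_j)$, set
$$
H_S(x)=[f_x(s_a-s_b)]_{a,b}=V_SD_wV_S^*.
$$
In [1], a random $S$ makes $V_S$ well conditioned. The following form of the matrix pencil argument applies however $S$ was found.

**Lemma 2.1.** Let $x\in\mathcal X$ have $k$ sources with weights at least $w_{\min}$, and suppose $\lambda_{\min}(H_S(x))\ge\lambda>0$. Let $0<h\le1/2$ and $\epsilon_z\le\lambda w_{\min}/(4k)$. Suppose $x'\in\mathcal X$ satisfies $|f_{x'}-f_x|\le2\epsilon_z$ on $S-S+\{0,he_1,\dots,he_d\}$. Then $x'$ has $k$ sources, and they can be matched to those of $x$ with error at most
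$$
\frac{4k^2\sqrt d}{h\lambda w_{\min}}\,\epsilon_z .
$$

*Proof.* Pad $x'$ with zero weights so that it has $k$ sources, and mark its data with primes. Let $D_0=I$, and $D_n=\mathrm{diag}(e^{i\pi h\mu_n^{(j)}})_j$ for $1\le n\le d$. Put $W=V_S^{-1}V_S'D_{w'}^{1/2}$. Since $\|V_S^{-1}\|^2\le1/\lambda$,
$$
\|WD_n'W^*-D_nD_w\|\le\xi:=2k\epsilon_z/\lambda\qquad(0\le n\le d).
$$
The case $n=0$ gives $\sigma:=\sigma_{\min}(W)\ge\sqrt{w_{\min}/2}$, so no weight of $x'$ is zero. Combining it with the other cases gives $\|(WD_n'-D_nW)W^*\|\le2\xi$. Hence $\|WD'_n-D_nW\|\le2\xi/\sigma$.

Replacing the entries of $W$ of modulus below $\sigma/k$ by zero leaves an invertible matrix, and some term of its determinant is nonzero. So after relabelling $x'$ we have $|W_{jj}|\ge\sigma/k$ for all $j$. Therefore
$$
2h\,|\mu_n'^{(j)}-\mu_n^{(j)}|\le\big|e^{i\pi h\mu_n'^{(j)}}-e^{i\pi h\mu_n^{(j)}}\big|\le\frac{2k\xi}{\sigma^2}\le\frac{4k\xi}{w_{\min}}.\qquad\square
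$$

### 2.2 A toy example: a hidden cube

This subsection is for motivation only. Take a cube of side $\Delta$ whose edges have unknown orthonormal directions $u_1,\dots,u_n\in\mathbb R^d$. Let $x_0$ put weight $2^{-n}$ on each even vertex, and let $x_1$ do the same on each odd vertex. Then
$$
|f_{x_0}(s)-f_{x_1}(s)|=\prod_{l=1}^n\big|\sin(\pi\Delta\langle u_l,s\rangle/2)\big|.
$$
This equals $1$ at a frequency of length $\sqrt n/\Delta$. However, a frequency chosen without knowledge of the $u_l$ typically has $|\langle u_l,s\rangle|\approx|s|/\sqrt d$. For $|s|\ll\sqrt d/\Delta$, non-adaptive measurements therefore confuse $x_0$ with $x_1$. Even adaptive measurements confuse the signed signal $x_0-x_1$ with zero.

For a positive signal there is a remedy. The Hessian of $f_x$ at the origin is $-\pi^2\sum_jw_j\mu^{(j)}\mu^{(j)\top}$, and its range is the span of the sources. One can estimate this span first, and then draw the Gaussian frequencies of [1] inside it.

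The remedy gains nothing when the sources span $\mathbb R^d$. Different parts of the signal may then hide in different subspaces, and at different scales. The rest of the paper treats this general case.

## 3 Main Results

### 3.1 The algorithm

Given $\epsilon$, put $\epsilon'=\epsilon/17$. Let $\delta$ be the number provided by Lemma 3.4 for accuracy $\epsilon'$, and let $\tau=\delta/8$.

Rounding positions and weights gives a finite set $\mathcal N\subset\mathcal X$ with
$$
\log|\mathcal N|=O\big(kd\log(kd(1+R)/\tau)\big),
$$
such that every $x\in\mathcal X$ has some $x^\circ\in\mathcal N$ with $\|f_x-f_{x^\circ}\|_R\le\tau$.

> **Algorithm 1**
>
> **Input:** $k$, $R$, $\epsilon$ and access to $\tilde f$. **Output:** a signal $\hat x\in\mathcal X$.
>
> 1. Start with the candidates $\mathcal C=\mathcal N$ and an empty shortlist $\mathcal L$.
> 2. While $\mathcal C\neq\emptyset$, let $\bar f$ be the average of $f_{x'}$ over $x'\in\mathcal C$, and do one of the following.
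>    - **(Measure.)** If there is $s\in B_R$ at which the average of $|f_{x'}(s)-\bar f(s)|$ exceeds $\delta$, measure at $s$. Delete every candidate with $|f_{x'}(s)-\tilde f(s)|>2\tau$.
>    - **(Shortlist.)** Otherwise, delete every candidate with $\|f_{x'}-\bar f\|_R\le2\epsilon'$, and add one of them to $\mathcal L$.
> 3. **(Compare.)** For each pair $x',x''\in\mathcal L$, measure at a maximizer of $|f_{x'}-f_{x''}|$ on $B_R$. Output the member of $\mathcal L$ whose largest error on these measurements is smallest.

### 3.2 Guarantees

**Theorem 3.1 (Learning the whole ball).** There is an absolute constant $C$ with the following property. Let $k,d\ge1$, $R>0$, $0<\epsilon<1/2$ and
$$
P=\big(kd\log(3+R)/\epsilon\big)^C.
$$
Algorithm 1 has aperture $R$ and takes at most $P$ measurements. If $x\in\mathcal X$ and $\epsilon_z\le1/P$, then its output satisfies $\|f_{\hat x}-f_x\|_R\le\epsilon$.

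*Proof.* Take $C$ large enough that $\epsilon_z\le\tau$.

Suppose a measuring step deletes a fraction $q$ of the candidates. Any two survivors agree to within $4\tau$ at $s$. So for independent uniform $x',x''\in\mathcal C$,
$$
\delta<\mathbb E|f_{x'}(s)-f_{x''}(s)|\le4\tau+4q,
$$
and $q\ge\delta/8$. By Lemma 3.4 and Markov's inequality, a shortlisting step deletes at least half of the candidates. Hence there are at most $1+8\delta^{-1}\log|\mathcal N|$ measuring steps, and $|\mathcal L|\le1+\log_2|\mathcal N|$. This bounds the number of measurements.

The rounded signal $x^\circ$ survives every measuring step, so it is deleted in a shortlisting step. The signal $x^*$ added in that step satisfies $\|f_{x^*}-f_x\|_R\le4\epsilon'+\tau\le5\epsilon'$. Its error in Step 3 is at most $6\epsilon'$, and so is that of $\hat x$. The frequency chosen for the pair $\hat x,x^*$ now shows that $\|f_{\hat x}-f_{x^*}\|_R\le12\epsilon'$. The total is $17\epsilon'=\epsilon$. $\square$

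**Theorem 3.2 (Stable recovery).** There is an absolute constant $C$ with the following property. Let $x$ be positive and $\Delta$-separated, with $k\ge2$ sources of weight at least $w_{\min}$. Choose $R$ and $A$ in one of two ways.

(a) For any integer $M\ge2$, put $J=\lceil\log k/\log M\rceil$, $\ R=CM^2J^2\log(k)/\Delta$ and $A=(2k)^J$.

(b) If the sources have diameter at most $\rho\Delta$, put $R=\log(k)/\Delta$ and $A=k^{C\rho^2\log(2\rho)}$.

Let $P=(Akd\log(3+R)/w_{\min})^C$. There is a deterministic adaptive algorithm of aperture $R$ that takes at most $P$ measurements. If $\epsilon_z\le1/P$, it recovers every source with error at most $(Akd/w_{\min})^C\epsilon_z$.

In (a), the choice $M=\lceil k^{\gamma/3}\rceil$ gives $R=O_\gamma(k^\gamma/\Delta)$ and $A=k^{O(1/\gamma)}$ for $0<\gamma\le1$. The choice $M=2$ gives $R=O(\log^3(k)/\Delta)$ and $A=k^{O(\log k)}$. In every case $R$ is independent of $d$.

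*Proof.* By Lemma 3.8 or Lemma 3.9, the sources have interpolants in $\mathcal F(R/3,A)$. In particular, the vectors $(\chi_s(\mu^{(j)}))_j$, $s\in B_{R/3}$, span $\mathbb C^k$. Let $S^*$ be the $k$ frequencies that Lemma A.2 selects for this family.

Each interpolant expresses a standard basis vector as a combination of the rows of $V_{S^*}$, with coefficients of modulus at most $2A$. Hence $\|V_{S^*}^{-1}\|\le2kA$, and
$$
\lambda_{\min}(H_{S^*}(x))\ge2\lambda,\qquad\text{where }\lambda=\frac{w_{\min}}{8k^2A^2}.
$$

Run Algorithm 1 with $\epsilon=\lambda/(2k)$. Then $\|H_S(\hat x)-H_S(x)\|\le\lambda/2$ for *all* $S\in(B_{R/3})^k$. So a tuple $S$ that maximizes $\lambda_{\min}(H_S(\hat x))$ satisfies $\lambda_{\min}(H_S(x))\ge\lambda$.

Put $h=\min(1/2,R/3)$. Measure on $S-S+\{0,he_1,\dots,he_d\}\subset B_R$, and output a signal in $\mathcal X$ that minimizes the largest error on these measurements. Lemma 2.1 applies, and $1/h=O(\sqrt d)$ because $\Delta\le2\sqrt d$. $\square$

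The next theorem shows that both positivity and adaptivity are needed.

**Theorem 3.3 (Lower bounds).** There are absolute constants $c,C>0$ with the following property. Let $k\ge C$, $d\ge C\log k$, $\Delta\le1/5$ and $0<\epsilon_z<1$. Put
$$
R_0=c\,\epsilon_z^{C/\log k}\,\frac{\log k}{\Delta}.
$$
Consider $\Delta$-separated signals with at most $k$ sources, diameter at most $4\Delta$ and all $|w_j|\ge1/k$. Take any randomized algorithm with aperture $R$ and $m$ measurements, which may be told the number of sources. In each of the following cases, there is an instance on which it fails with probability at least $0.45$ to locate the sources within $\Delta/4$.

(a) The signal is positive, the algorithm is non-adaptive, and $R\le R_0\sqrt{d/\log(km)}$.

(b) The weights are real, the algorithm may be adaptive, and $R\le R_0\sqrt{d/\log(km)}$.

(c) The signal is positive, the algorithm may be adaptive, and $R\le R_0$.

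*Proof.* **The pair of signals.** Let $n=2\lfloor\log_2k\rfloor$. Choose uniformly random subspaces $\Gamma_0\subset\Gamma\subset\mathbb F_2^n$ of dimensions $n/2-1$ and $n/2$. A nonzero vector lies in $\Gamma\cup\Gamma_0^\perp$ with probability at most $3\cdot2^{-n/2}$, and at most $2^{0.47n}$ vectors have weight at most $n/10$. So we can fix the subspaces so that every nonzero vector of $\Gamma\cup\Gamma_0^\perp$ has weight above $n/10$.

Let $u_1,\dots,u_n$ be a uniformly random orthonormal system in $\mathbb R^d$, and let $\Pi$ be the projection onto its span. For each $b\in\Gamma$, place a source of weight $1/|\Gamma|$ at
$$
\frac{2\Delta}{\sqrt n}\sum_l(-1)^{b_l}u_l .
$$
These sources have norm $2\Delta$ and are $\Delta$-separated. Let $x_0$ consist of those with $b\in\Gamma_0$, and let $x_1$ consist of the others.

Put $\alpha_l=2\pi\Delta\langle u_l,s\rangle/\sqrt n$. Expand $\prod_l(\cos\alpha_l+i(-1)^{b_l}\sin\alpha_l)$ according to the set $I$ of sine factors. In $f_{x_0}-f_{x_1}$, the only terms that survive have $1_I\in\Gamma_0^\perp\setminus\Gamma^\perp$, and so $|I|>n/10$. By the AM–GM inequality, each is at most $(|\alpha|^2/|I|)^{|I|/2}$ in modulus. Therefore, if $20\Delta|\Pi s|\le n$,
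$$
|f_{x_0}(s)-f_{x_1}(s)|\le2^n\big(20\Delta|\Pi s|/n\big)^{n/10}.
$$
Call $s$ *blind* if $|\Pi s|\le2^{-10}\epsilon_z^{10/n}n/(20\Delta)$. At a blind frequency the difference is at most $\epsilon_z$.

In case (c) every allowed frequency is blind. In the other cases we use Lemma A.3. Any $m$ frequencies of $B_R$ chosen independently of $\Pi$ all satisfy $|\Pi s|^2=O(R^2\log(km)/d)$ with probability at least $0.9$. They are then all blind, if $c$ is small enough.

**Cases (a) and (c).** Choose the signal uniformly from $\{x_0,x_1\}$. Answer $f_{x_0}(s)$ at blind frequencies, and answer exactly elsewhere. With probability at least $0.9$ the answers do not depend on the choice, and no output is correct for both signals.

**Case (b).** Let the signal be $x_0-x_1$ translated by $\pm3\Delta e_1$, with a random sign. Answer $0$ at blind frequencies, and answer exactly elsewhere. The frequencies that the algorithm asks when every answer is $0$ are independent of $\Pi$. With probability at least $0.9$ they are all blind, and then this is the actual run for both signs. Again no output is correct for both. $\square$

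### 3.3 Key Lemmas

**Lemma 3.4 (Main technical lemma).** There is an absolute constant $C$ with the following property. Let $0<\epsilon<1/2$ and $\delta=\big(\epsilon/(kd\log(3+R))\big)^C$. Let $x$ be a random element of $\mathcal X$ that takes finitely many values, and let $\nu=\mathbb Ex$. Then
$$
\sup_{s\in B_R}\mathbb E\,|f_x(s)-f_\nu(s)|\le\delta\quad\Longrightarrow\quad\mathbb E\sup_{s\in B_R}|f_x(s)-f_\nu(s)|\le\epsilon .
$$

The mean $\nu$ may have any number of atoms, but the hypothesis makes it look like a measure of rank $k$ to bandlimited functions. We will deduce that, outside a set of small mass, all the $\chi_s$ are uniformly close to one function space of dimension $\mathrm{poly}(k)$. A polynomial number of frequencies then controls all the others. The proof follows three preparatory lemmas.

**Thin measures.** Call $\nu$ *$\theta$-thin* if for all $p_0,\dots,p_k\in\mathcal F(R/2,1)$ there is a unit vector $a\in\mathbb C^{k+1}$ with
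$$
\int\Big|\sum_ia_ip_i\Big|^2d\nu\le\theta .
$$
Since $\nu$ is positive, every restriction of a $\theta$-thin measure is $\theta$-thin.

**Lemma 3.5.** Under the hypothesis of Lemma 3.4, $\nu$ is $(k+1)^2\delta$-thin.

*Proof.* We have $p_i\bar p_j\in\mathcal F(R,1)$, so $\mathbb E|\int p_i\bar p_j\,d(x-\nu)|\le\delta$. For some value of $x$, the Gram matrices of $p_0,\dots,p_k$ in $L^2(x)$ and in $L^2(\nu)$ therefore differ by at most $(k+1)^2\delta$ in norm. The first matrix is singular, because $x$ has at most $k$ atoms. $\square$

**A thin measure inside one ball.** For $t\in B(c,r)$, write
$$
y=\frac{t-c}{r},\qquad \hat t=\frac{(1,y)}{|(1,y)|}\in\mathbb R^{d+1},\qquad \ell(t)=\frac{|(1,y)|}{\sqrt2}\in\Big[\frac1{\sqrt2},1\Big].
$$
We use two facts about this lift. First, for $z\in B(c,r)$, the function
$$
u_z(t)=\ell(t)\langle\hat z,\hat t\rangle\tag{2}
$$
is affine in $t$. Its gradient has norm at most $1/r$, and it is bounded by $1$ on the ball. Second, since $|(1,y)|^2|(1,y')|^2-(1+\langle y,y'\rangle)^2\ge|y-y'|^2$, we have
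$$
\langle\hat t,\hat t'\rangle^2\le1-\frac{|t-t'|^2}{4r^2}.\tag{3}
$$

**Lemma 3.6.** Let $\kappa=1/1202$, let $N\ge8\kappa^{-2}\log(4k)$ be an integer, and put $r_0=N/(8\pi R)$. Let $0<\eta<1$, and let $\nu$ be $\theta$-thin with $\theta\le(\eta2^{-N}/d)^C$, for a sufficiently large absolute constant $C$. Then every ball $B$ of radius $r\ge r_0$ has a subset $G$ with $\nu(B\setminus G)\le\eta$ and the following properties.

(a) $G$ is covered by $k$ balls of radius $\kappa r$.

(b) If $r=r_0$, there is a space of functions on $G$, of dimension at most $k$, that approximates every $\chi_s$, $s\in B_R$, to within $2^{1-N}$ uniformly on $G$.

*Proof.* Restrict $\nu$ to $B$. For $0\le j\le N$, put
$$
\Phi_j(t)=\hat t^{\otimes j},\qquad M_j=\int\Phi_j\Phi_j^\top\,d\nu .
$$
Let $\lambda_*=16^{-N}\eta/(Nkd)$.

*1. The $(k+1)$-st eigenvalue of each $M_j$ is at most $\lambda_*$.* Suppose $v_0,\dots,v_k$ are orthonormal eigenvectors with eigenvalues $\lambda_i>\lambda_*$. The functions $g_i=\langle v_i,\Phi_j\rangle$ are bounded by $1$. They are orthogonal in $L^2(\nu)$, with squared norms $\lambda_i$. By the eigenvector equation and (2),
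$$
q_i(t):=\lambda_i\,\ell(t)^jg_i(t)=\int g_i(z)\,u_z(t)^j\,d\nu(z).
$$
The first expression shows that $\|\sum_ia_iq_i\|_{L^2(\nu)}>2^{-N/2}\lambda_*^{3/2}$ for every unit vector $a$.

In the second expression, replace $u^j$ by its approximation from Lemma A.1, with $\beta=1/16$ and an integer $n\ge2N$. Since $\beta N/(\pi r)\le R/2$, this gives functions $p_i\in\mathcal F(R/2,352^n)$ with $|p_i-q_i|\le2^{-n}$ on $B$. Thinness now yields
$$
2^{-N/2}\lambda_*^{3/2}<\sqrt{k+1}\,2^{-n}+352^n\sqrt\theta .
$$
For some $n=O(N+\log(d/\eta))$, the first term on the right is at most half of the left side. If $C$ is large, so is the second term. This is a contradiction.

*2. The sum of all the small eigenvalues is small.* Let $U_j$ be a top eigenspace of $M_j$ of dimension $k$, or the whole space if that has smaller dimension. Let
$$
E_j=\int\mathrm{dist}(\Phi_j,U_j)^2\,d\nu
$$
be the sum of the remaining eigenvalues. Then $E_0=0$. The space $U_j\otimes\mathbb R^{d+1}$ has dimension at most $k(d+1)$, and
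$$
\mathrm{dist}(\Phi_{j+1}(t),U_j\otimes\mathbb R^{d+1})=\mathrm{dist}(\Phi_j(t),U_j).
$$
So the eigenvalues of $M_{j+1}$ after the first $k(d+1)$ sum to at most $E_j$. By Step 1, $E_{j+1}\le E_j+kd\lambda_*$, and hence $E_N\le16^{-N}\eta$. Define
$$
G=\{t\in B:\mathrm{dist}(\Phi_N(t),U_N)\le4^{-N}\}.
$$
Markov's inequality gives $\nu(B\setminus G)\le\eta$.

*3. Proof of (a).* Suppose $G$ contains $k+1$ points at mutual distances at least $\kappa r$. By (3), their images under $\Phi_N$ are unit vectors with inner products at most $e^{-\kappa^2N/8}\le1/(4k)$ in modulus. So every combination of them with a unit coefficient vector has squared norm at least $3/4$.

But some such combination is orthogonal to $U_N$, and its squared norm is at most $(k+1)16^{-N}<3/4$. Hence a maximal $\kappa r$-separated subset of $G$ has at most $k$ points.

*4. Proof of (b).* We have $\chi_s(t)=\chi_s(c)e^{i\pi r\langle s,y\rangle}$ with $\pi r|s|\le N/8$. On $B$, the Taylor polynomial of degree $N$ has error at most $(e/8)^{N+1}\le2^{-N}$.

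This polynomial equals $|(1,y)|^N\langle a_s,\Phi_N(t)\rangle$ for a complex tensor $a_s$ of norm at most $\sum_j(N/8)^j/j!\le e^{N/8}$. Replacing $\Phi_N(t)$ by its projection onto $U_N$ changes the value on $G$ by at most $2^{N/2}e^{N/8}4^{-N}\le2^{-N}$. The result lies in the complex span of the functions $|(1,y)|^N\langle v,\Phi_N(t)\rangle$, $v\in U_N$. $\square$

**A thin measure cannot charge many balls.** Iterating Lemma 3.6(a) would multiply the number of balls by $k$ at every scale. The next lemma brings that number back to a fixed polynomial.

**Lemma 3.7.** There is an absolute integer constant $C_0$ with the following property. Let $K=(2k)^{C_0}$, $\eta>0$ and $Rr\ge C_0\log(2k)$. Suppose there are $K$ balls of radius $r$, each of $\nu$-mass at least $\eta$, whose centers are more than $600r$ apart. Then $\nu$ is not $(\eta/K)$-thin.

*Proof.* Rescale so that $r=1$.

*Claim.* There are $k+1$ of the centers, $z_0,\dots,z_k$, and finite families of vectors $\mathcal U_0,\dots,\mathcal U_k$, such that:

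- $\sum_{u\in\mathcal U_i}|u|\le1/2$ for each $i$;
- for each $j\ne i$, some $u\in\mathcal U_i$ has $|\langle u,z_j-z_i\rangle|\ge3$.

Given the claim, put $L=2\lceil2\log(2k)\rceil$ and
$$
p_i(t)=\prod_{u\in\mathcal U_i}\phi_L(\langle u,t-z_i\rangle).
$$
Then $p_i\in\mathcal F(L/(2\pi),1)\subset\mathcal F(R/2,1)$. By (1), $p_i\ge e^{-L/4}$ on $B(z_i,1)$, and $p_i\le2^{-L}\le e^{-L/4}/(2k)$ on the other $k$ balls.

Take a unit vector $a$, and let $a_i$ be its largest coordinate in modulus. On $B(z_i,1)$ we have $|\sum_ja_jp_j|\ge e^{-L/4}/(2\sqrt{k+1})$. For large $C_0$, this proves the lemma.

*Proof of the claim.* If $k+1$ centers are at mutual distances at least $6k$, let $\mathcal U_i$ consist of the vectors $3(z_j-z_i)/|z_j-z_i|^2$, $j\ne i$.

Otherwise there is a set $Y$ of at least $K/k$ centers with diameter at most $12k$. Put $\rho_l=600\cdot5^l$ and $J=\lceil\log_5(12k)\rceil$. Let $n_z(\rho)=|Y\cap B(z,\rho)|$.

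Choose $b\in\{2,4\}$ uniformly. For each $l=1,\dots,J$, choose an independent uniform ordering of $Y$, and let $c_l(z)$ be the first point of $Y\cap B(z,b\rho_l)$. Call $z\in Y$ *padded* if, for every $l$, the first point of $Y\cap B(z,(b+1)\rho_l)$ lies in $B(z,(b-1)\rho_l)$. In that case $c_l(z')=c_l(z)$ for every $z'\in Y$ with $|z'-z|\le\rho_l$.

Given $b$, the point $z$ is padded with probability
$$
P_b=\prod_{l=1}^J\frac{n_z((b-1)\rho_l)}{n_z((b+1)\rho_l)}.
$$
The product $P_2P_4$ telescopes to $n_z(\rho_1)/n_z(5\rho_J)\ge1/|Y|$. So $z$ is padded with probability $(P_2+P_4)/2\ge|Y|^{-1/2}$. Fix an outcome with at least $\sqrt{K/k}$ padded points.

For each $l$, divide $[0,16\rho_l^2]$ into $800$ intervals of length $\rho_{l-1}^2/2$. Classify the padded points by the intervals that contain $|z-c_l(z)|^2$ for $l=1,\dots,J$. There are $800^J=(2k)^{O(1)}$ classes. So for large $C_0$, one class contains $k+1$ points. To each of these points $z$, assign the vectors
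$$
u_l=\frac{12\,(z-c_l(z))}{\rho_{l-1}^2},\qquad l=1,\dots,J.
$$
Their norms sum to at most $\sum_l240/\rho_{l-1}\le1/2$.

If $z'\ne z$ is in the same class, choose $l$ with $\rho_{l-1}<|z-z'|\le\rho_l$. The two points share the center $c=c_l(z)$, so
$$
2\langle z-c,z-z'\rangle=|z-z'|^2+|z-c|^2-|z'-c|^2\ge\rho_{l-1}^2/2 .
$$
Thus $\langle u_l,z-z'\rangle\ge3$. $\square$

*Proof (of Lemma 3.4).* *1. Parameters.* Take $K$ from Lemma 3.7 and put $D=kK$. Choose an integer $N=O(\log(k/\epsilon))$ with
$$
N\ge8\kappa^{-2}\log(4k),\qquad\frac{\kappa N}{8\pi}\ge C_0\log(2k),\qquad12D\,2^{-N}\le\frac\epsilon3 .
$$
Let $r_l=2^lN/(8\pi R)$, and let $T\ge0$ be the least integer with $r_T\ge\sqrt d$. Then $T=O(\log(d(3+R)))$. Put $\eta=\epsilon/(36D^2(T+1))$.

The numbers $2^N$, $D$ and $1/\eta$ are polynomial in $kd\log(3+R)/\epsilon$. So if the exponent in $\delta$ is large enough, Lemma 3.5 shows that $\nu$ is thin enough for Lemma 3.6 and is $(\eta/K)$-thin. We may also assume $2D\delta\le\epsilon/3$.

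*2. Descending through the scales.* We claim that, for $l=T,\dots,0$, some $K$ balls of radius $r_l$ cover $\nu$ up to mass $2D(T-l)\eta$. For $l=T$, one ball covers the cube.

Given the cover at a level $l\ge1$, apply Lemma 3.6(a) to each of its balls. This loses mass at most $K\eta$ and leaves at most $D$ balls of radius $\kappa r_l$. Discard those of mass below $\eta$, which loses at most $D\eta$ more.

Among the remaining centers, take a maximal family whose mutual distances exceed $600\kappa r_l$. By Lemma 3.7 it has fewer than $K$ members. The balls of radius $601\kappa r_l=r_{l-1}$ around these members contain all the remaining small balls. This proves the claim.

*3. A few frequencies control the rest.* Apply Lemma 3.6(b) to each ball of radius $r_0$. Let $G$ be the union of the resulting sets, and assign each point of $G$ to the first set that contains it. Then
$$
\nu(G^c)\le2D(T+1)\eta=\frac{\epsilon}{18D}.
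$$
The direct sum of the local function spaces has dimension at most $D$. For each $s\in B_R$, it contains a function $\psi_s$ with $|\chi_s-\psi_s|\le2^{1-N}$ on $G$.

By Lemma A.2 there are at most $D$ frequencies $s_i\in B_R$ such that every $\psi_s$ equals $\sum_ic_i(s)\psi_{s_i}$ with $|c_i(s)|\le2$. The function $\chi_s-\sum_ic_i(s)\chi_{s_i}$ is then bounded by $3D\,2^{1-N}$ on $G$, and by $3D$ everywhere. Integrating it against $x-\nu$ gives
$$
\|f_x-f_\nu\|_R\le2\sum_i|f_x(s_i)-f_\nu(s_i)|+12D\,2^{-N}+3D\big(x(G^c)+\nu(G^c)\big).
$$
The set $G$ and the frequencies $s_i$ depend only on $\nu$, and $\mathbb E\,x(G^c)=\nu(G^c)$. So each of the three terms has expectation at most $\epsilon/3$. $\square$

**Interpolation with a small aperture.** It remains to prove the two lemmas used in Theorem 3.2. Both concern a known set of points.

**Lemma 3.8.** Let $k,M\ge2$ be integers and $J=\lceil\log k/\log M\rceil$. Every $\Delta$-separated set of $k$ points has interpolants in $\mathcal F\big(CM^2J^2\log(k)/\Delta,\ (2k)^J\big)$.

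*Proof.* Choose an even $L=O(J\log k)$ with $2^{-L}\le(2k)^{-J-2}$. For a unit vector $v$, the *cut* at $z$ in direction $v$ is the function $\phi_L(4\langle v,t-z\rangle/\Delta)$. It lies in $\mathcal F(4L/(\pi\Delta),1)$ and equals $1$ at $z$. It is at most $2^{-L}$ wherever $|\langle v,t-z\rangle|\ge\Delta/2$.

Put $R_1=32M^2L/(\pi\Delta)$. We show by induction on $j\le J$ that every $\Delta$-separated set $Y$ of size $n\le\min(k,M^j)$ has interpolants in $\mathcal F(jR_1,(2k)^j)$. For $j=0$, use the constant $1$. Now let $j\ge1$ and $A=(2k)^{j-1}$.

*1. Few points are hard to isolate.* For $z\in Y$, start with $Z_z=Y$. Suppose some unit vector $v$ has $|\langle v,t-z\rangle|\ge\Delta/2$ for at least $n/(8M^2)$ points $t\in Z_z$. Then remove all such points from $Z_z$, record the corresponding cut, and repeat. The process stops after at most $8M^2$ cuts, and it never removes $z$. Call $z$ *easy* if $|Z_z|\le n/M$ at the end, and *hard* otherwise.

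For $z\ne z'$, take $v=(z-z')/|z-z'|$. Every point $t$ has $|\langle v,t-z\rangle|\ge\Delta/2$ or $|\langle v,t-z'\rangle|\ge\Delta/2$. Since both processes have stopped, $|Z_z\cap Z_{z'}|<n/(4M^2)$. If there were $2M$ hard points, their sets would cover more than
$$
2n-\binom{2M}2\frac n{4M^2}>n
$$
points. So there are fewer than $2M$ hard points.

*2. Approximate interpolants.* For easy $z$, let $p_z$ be the product of its recorded cuts and the interpolant of $z$ in $Z_z$, which exists by induction. Then $p_z\in\mathcal F(jR_1,A)$ and $p_z(z)=1$. On the rest of $Y$ we have $|p_z|\le2^{-L}A$.

For hard $z$, let $q$ be the product of the cuts at $z$ in the directions of the other hard points. Put
$$
p_z=q-\sum_{t\text{ easy}}q(t)\,p_t\in\mathcal F(jR_1,kA).
$$

*3. Exact interpolants.* Each entry of the matrix $[p_z(t)]_{z,t\in Y}$ is within $k2^{-L}A\le1/(2k)$ of the corresponding entry of the identity. So the matrix is invertible, and its inverse has absolute row sums at most $2$. Applying the inverse to the functions $p_z$ gives interpolants in $\mathcal F(jR_1,2kA)$. $\square$

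**Lemma 3.9.** Every $\Delta$-separated set of $k\ge2$ points with diameter at most $\rho\Delta$ has interpolants in $\mathcal F\big(\log(k)/(3\Delta),\ k^{C\rho^2\log(2\rho)}\big)$.

*Proof.* Use the lift for a ball of radius $r=\rho\Delta$ that contains the points. Let $N=\lceil8\rho^2\log(4k)\rceil\le26\rho^2\log k$.

By (3), the $k\times k$ matrix $[\langle\hat z,\hat t\rangle^N]_{z,t}$ has unit diagonal, and its other entries are at most $1/(4k)$ in modulus. By (2), the matrix $[u_z(t)^N]_{z,t}$ therefore has smallest singular value at least $\frac342^{-N/2}$.

Apply Lemma A.1 with $\beta=1/(26\rho)$ and $n=2N$. It gives functions
$$
p_z\in\mathcal F\big(\log(k)/(\pi\Delta),\ (572\rho)^{2N}\big)
$$
within $4^{-N}$ of $u_z^N$ on the ball. Since $k4^{-N}\le\frac142^{-N/2}$, the inverse of $[p_z(t)]_{z,t}$ has norm at most $2^{N/2+1}$. Applying it to the $p_z$ gives the interpolants. $\square$

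## 4 Discussions

### 4.1 Connection with learning mixtures

Suppose that we observe samples $\mu^{(j)}+\xi$, where $j$ is drawn with probability $w_j$. The independent noise $\xi$ has a known law, with mean zero and covariance at most $\sigma^2I$.

For $|s|\le1/(\pi\sigma)$ we have $|\mathbb Ee^{i\pi\langle\xi,s\rangle}|\ge1/2$. As in [1], one can then measure $f_x(s)$ by dividing the empirical characteristic function by that of the noise. By Hoeffding's inequality, $O(\epsilon_z^{-2}\log P)$ fresh samples per measurement suffice for $P$ adaptive measurements.

Theorem 3.2 therefore recovers the means from polynomially many samples once $\Delta\ge C_\gamma k^\gamma\sigma$. So the separation $\sqrt d\,\sigma$ required in [1] is not inherent in the use of characteristic functions. For Gaussian noise, other methods achieve a smaller separation, and do so efficiently [14, 15].

### 4.2 Open problems

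Algorithm 1 handles exponentially many candidates, and the exponents in our polynomial bounds are large. We do not know whether Theorem 3.1 can be achieved in polynomial time.

For sources of unrestricted diameter, there is a gap between the lower bound $\log(k)/\Delta$ and the upper bound $k^\gamma/\Delta$. By Theorem 3.1, closing it requires no new sampling scheme. It would suffice to show that every $\Delta$-separated set of $k$ points has interpolants in $\mathcal F(C\log(k)/\Delta,\ k^C)$.

## Auxiliary lemmas

**Lemma A.1 (Powers from low frequencies).** Let $0<\beta\le1/8$, and let $j,N,n$ be integers with $0\le j\le N$ and $n\ge2N\ge2$. There is a sum $\sum_lc_le^{i\omega_lu}$, with $|\omega_l|\le\beta N$ and $\sum_l|c_l|\le(22/\beta)^n$, that is within $2^{-n}$ of $u^j$ on $[-1,1]$.

*Proof.* Put $\omega=\beta N/n\le1/16$ and $\zeta=e^{i\omega u}-1$, so that $|\zeta|\le\omega$. Then
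$$
u^j=(i\omega)^{-j}\log^j(1+\zeta)=(i\omega)^{-j}\sum_{l\ge0}b_l\zeta^l .
$$
Cauchy's estimate on the circle of radius $1/2$ gives $|b_l|\le2^l$. Keep the terms with $l\le n$.

The frequencies are then at most $n\omega=\beta N$. The error is at most $\omega^{-N}(2\omega)^n\le(4\omega)^{n/2}\le2^{-n}$. After expanding the powers of $\zeta$, the coefficients have total modulus at most $2\cdot4^n\omega^{-N}\le2(4e/\beta)^n\le(22/\beta)^n$. $\square$

**Lemma A.2 (Barycentric spanner [23]).** A bounded family that spans a complex vector space of dimension $D$ has $D$ members such that every member is a combination of them with coefficients of modulus at most $2$.

*Proof.* Choose $D$ members whose determinant has modulus at least half the supremum, and apply Cramer's rule. $\square$

**Lemma A.3 (Random projection [24, Lemma 2.2]).** Let $\Pi$ be the projection onto a uniformly random subspace of $\mathbb R^d$ of dimension $n<d$. For fixed $s\ne0$ and $b>1$,
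$$
\Pr\Big[\,|\Pi s|^2\ge\frac{bn}{d}|s|^2\Big]\le\exp\Big(\frac n2(1-b+\log b)\Big).
$$
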